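# The Exact Worst-Case Rate of Causal Inference Trees in Sparse Polynomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal inference tree (CIT) of Su et al. (2012) stratifies observational data by greedily maximizing a joint likelihood of treatment and outcome. Its consistency theorem assumes that the terminal nodes shrink to points and makes no use of the splitting rule. We determine what the rule itself can achieve in the following setting. There are $p$ independent uniform covariates and Gaussian errors. The log-odds of treatment and both outcome means are bounded polynomials of fixed degree in an unknown set of $s\ge3$ covariates. Suppose that $p\ge n$, that $(\log p)/n$ is small, and that nodes must contain at least a constant multiple of $\log p$ observations. With the best such node size, the worst-case mean square error of CIT for individual causal effects has exact order $\{(\log p)/n\}^{1/s}$. The upper bound needs no condition on node diameters or impurity decrease, and it covers pure interactions. The lower bound holds under every pruning rule and is polynomially larger than the error $\{(\log p)/n\}^{2/(s+2)}$ of a globally optimized tree. It comes from a study in which CIT spends its sample on predictors of treatment and leaves two effect modifiers unused for almost the entire population.

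**Keywords:** causal inference, confounding, interaction, lower bound, rate of convergence, recursive partitioning

## 1. Introduction

A stratum of an observational study supports a direct comparison of treated and untreated subjects when its members had similar chances of being treated. The comparison describes those members well when they also respond to treatment in similar ways. Su et al. (2012) combined the two requirements in the facilitating score and proposed the causal inference tree (CIT) to approximate it. Each node of a CIT carries a propensity, two outcome means and an error variance. The split chosen is the one that most increases the likelihood of this four-parameter model.

Their Theorem 5 gives mean square consistency when the node sizes grow faster than $\log n$ and the node diameters tend to zero. They point out that the diameter condition is unattractive and that the splitting rule remains without theoretical support. When there are at least as many covariates as subjects, the diameter condition cannot hold, because every node leaves some covariate unrestricted. We ask whether the splitting rule can take its place, and at what rate.

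Much has since been learned about greedy trees that compare means. Consistency is known for additive models (Scornet, Biau, and Vert, 2015; Klusowski and Tian, 2024). Polynomial rates are known under sufficient impurity decrease, which requires every node to admit a split that removes a fixed fraction of its signal (Chi et al., 2022; Mazumder and Wang, 2023; Xu, Cai, and Tan, 2026). Both assumptions exclude pure interactions, such as a product of two centered covariates. For binary covariates, Tan, Klusowski, and Balasubramanian (2024) proved that such interactions defeat a wide class of greedy trees. Blanc et al. (2020) and Blum et al. (2023) address them by changing the criterion or the search. For causal trees, Cattaneo, Klusowski, and Yu (2026) obtained lower bounds in the uniform norm, driven by very small nodes. None of these results gives the integrated risk of CIT.

Two features of the CIT likelihood govern this risk. The first is the variance parameter. A covariate that enters only through an interaction may leave all marginal means unchanged and still change the marginal variance. This idea is familiar in variable screening (Paré et al., 2010; Jiang and Liu, 2014), and nonlinear functions of the response have also been used to learn polynomials (Chen and Meka, 2020). We show that in polynomial models a signal is present at every heterogeneous node and that confounding cannot cancel it. The second feature is the propensity term. The variance signal is only of fourth order in the size of an interaction, so a split that refines the propensity can keep winning until too few observations remain.

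We work out this competition for independent uniform covariates, Gaussian errors, and bounded polynomials of fixed degree in $s\ge3$ covariates. For $p\ge n$, the resulting upper and lower bounds agree up to constants, with exponent $1/s$. To our knowledge, this is the first exact worst-case rate for a greedy causal tree over a class that contains pure interactions.

Section 2 specifies the model and the tree. Section 3 states the two bounds and shows that smoothness cannot replace the polynomial assumption. Section 4 discusses limitations. All proofs are in the appendices.

## 2. Model and Tree Construction

We first describe the class of studies and then fix the details of the algorithm.

### 2.1 Sparse Polynomial Models

The data are $n$ independent copies of $(Y,T,\mathbf X)$, where $T\in\{0,1\}$ is the treatment and $Y=TY_1+(1-T)Y_0$. Fix integers $s\ge3$ and $r\ge1$, and a number $B\ge1$.

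**Definition 1** *A study belongs to $\mathcal M=\mathcal M(s,r,B)$ if the following conditions hold.*

*(i) $\mathbf X$ is uniform on $[0,1]^p$, and the propensity is $e(\mathbf x)=1/\{1+\exp(-h(\mathbf x))\}$.*

*(ii) $Y_t=\mu_t(\mathbf X)+\varepsilon_t$, where each $\varepsilon_t$ is $\mathcal N(0,1)$ and $(\varepsilon_0,\varepsilon_1)$ is independent of $(\mathbf X,T)$.*

*(iii) For some set $S$ of $s$ coordinates, $h,\mu_0,\mu_1$ are polynomials in $(x_j)_{j\in S}$. They have degree at most $r$ in each variable and absolute value at most $B$ on the cube.*

This is the model (5)–(6) of Su et al. (2012) with polynomial components. It satisfies strong ignorability, and $\eta\le e\le1-\eta$ for $\eta=1/\{1+\exp(B)\}$. The target is the individual causal effect (ICE) $\Delta=\mu_1-\mu_0$, and the risk of an estimator is

$$R(\widehat\Delta)=E\int_{[0,1]^p}\{\widehat\Delta(\mathbf x)-\Delta(\mathbf x)\}^2\,d\mathbf x .$$

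Throughout,

$$L=\log(np),\qquad \delta=L/n .$$

All constants depend only on $(s,r,B)$. The positive constants $c$ and $C$ may change from line to line.

### 2.2 Causal Inference Trees

Let a node $\tau$ contain $n_\tau$ observations, of which $n_{\tau t}$ are in arm $t$. Let $SSE_\tau$ be the sum of squared deviations of the outcomes from their arm means. Apart from a constant multiple of $n_\tau$, the maximized log-likelihood is

$$\hat l_\tau=-\frac{n_\tau}{2}\log(n_\tau SSE_\tau)+n_{\tau1}\log n_{\tau1}+n_{\tau0}\log n_{\tau0},$$

with $0\log0=0$. A split into $\tau_L$ and $\tau_R$ is scored by

$$LRT=2(\hat l_{\tau_L}+\hat l_{\tau_R}-\hat l_\tau).$$

Given an integer $3\le m\le n$, call a split *admissible* if each child contains at least $m$ observations. The tree $\mathcal T_m$ is grown by taking the admissible split with the largest $LRT$ at each node, until no admissible split remains.

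We adopt three conventions. Cut points are multiples of $n^{-4}$, and we refer to the resulting *grid* splits, boxes and trees. Ties between covariates are broken by independent uniform labels drawn once for each covariate, and ties within a covariate by the smallest cut point. Arm means in terminal nodes are clipped to $[-B,B]$, with value zero for an empty arm. The estimator $\widehat\Delta_m(\mathbf x)$ is the difference of the two means in the terminal node containing $\mathbf x$. The same data are used for splitting and estimation.

## 3. Rate of Convergence

In this section we remove the diameter condition and then show that the resulting rate cannot be improved.

### 3.1 Consistency without Shrinking Nodes

**Theorem 2** *For every study in $\mathcal M$, every $p\ge s$ and every $3\le m\le n$,*

$$R(\widehat\Delta_m)\le C\left\{\delta^{1/s}+\Big(\frac mn\Big)^{1/(s-1)}+\frac Lm\right\}.$$

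The proof is in Appendix B. In particular, CIT is mean square consistent, uniformly over $\mathcal M$, whenever $m/\log(np)\to\infty$ and $m/n\to0$. If $p$ grows at most polynomially in $n$, the first requirement is the node size condition of Su et al. (2012).

To see what the theorem covers, put $\varphi(u)=2u-1$ and take $e=1/2$, $\mu_0=0$ and $\mu_1=\varphi(x_1)\varphi(x_2)$. At a node that restricts neither $x_1$ nor $x_2$, no split changes the population propensity or either arm mean. Sufficient impurity decrease fails. There is also no population signal for the treatment effect contrast of Athey and Imbens (2016), or for the Wald statistic that Su et al. (2012) offer as an alternative to $LRT$. The likelihood rule succeeds through its variance parameter.

### 3.2 A Matching Lower Bound

For $\kappa\in\{0,1\}$ and a small constant $b>0$, consider the study

$$h(\mathbf x)=\frac1{2s}\sum_{j=1}^{s-2}x_j,\qquad \mu_0=\kappa h,\qquad \mu_1=\kappa h+a\,\varphi(x_{s-1})\varphi(x_s),\qquad a^2=b\,\delta^{1/s}. \tag{1}$$

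The first $s-2$ covariates are confounders if $\kappa=1$ and affect only the treatment if $\kappa=0$. The next two are effect modifiers. The interaction is qualitative, since half of the population benefits from treatment and half is harmed.

**Theorem 3** *There are positive constants $b,A_0,\delta_0$ for which the following holds. Let $p\ge n$, $\delta\le\delta_0$ and $A_0L\le m\le n$. Then study (1) belongs to $\mathcal M$, and for either value of $\kappa$:*

*(i) The terminal nodes of $\mathcal T_m$ that restrict $x_{s-1}$ or $x_s$ have expected total volume at most $Cn^{-1/15}$.*

*(ii) Every estimator $\widehat\Delta$ that is constant on the terminal nodes of $\mathcal T_m$ satisfies $R(\widehat\Delta)\ge c\,\delta^{1/s}$.*

The proof is in Appendix C. Part (ii) includes every pruned subtree, however selected, and every method of assigning effects to its nodes. It therefore applies to pruning by AIC, BIC or cross validation, and to re-estimation on an independent sample.

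The following heuristic explains the exponent. When the first $s-2$ sides of a node have length about $w$, refining the propensity gains about $w^2$ per observation. Splitting on a modifier gains about $a^4$. The modifiers must therefore wait until $w\approx a^2$, when a node holds about $na^{2(s-2)}$ observations. Their statistic is then about $na^{2s}$, and it must exceed the value of about $\log p$ reached by irrelevant covariates.

The choice $m=\lceil n\delta^{1-1/s}\rceil$ in Theorem 2 gives the exact rate.

**Corollary 4** *If $p\ge n$ and $(\log p)/n$ is below a sufficiently small constant, then*

$$c\Big(\frac{\log p}{n}\Big)^{1/s}\le\min_{A_0L\le m\le n}\ \sup_{\mathcal M}R(\widehat\Delta_m)\le C\Big(\frac{\log p}{n}\Big)^{1/s}.$$

**Remark** A tree of suitable size chosen by global least squares has risk at most $C\delta^{2/(s+2)}$ over $\mathcal M$. In study (1) with $\kappa=0$, the bound improves to $C\delta^{1/2}$. Rates of this kind are well known (Donoho, 1997; Xu, Ghosh, and Tan, 2026), and Appendix A includes the short derivation. Since $1/s<2/(s+2)$, Theorem 3 measures a loss caused by the splitting rule. In (1), the modifiers stand out from the irrelevant covariates at the root, where their best statistic has order $na^4\gg L$ as $\delta\to0$. That evidence is divided among many nodes before CIT acts on it.

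### 3.3 Smooth Models

Polynomials cannot be replaced by arbitrary analytic functions in Theorem 2. The next example is a continuous form of the familiar exclusive-or construction.

**Proposition 5** *Take the covariates and errors of Definition 1. With $\psi(\mathbf x)=\cos\{2\pi(x_1+x_2)\}$, let*

$$e=\tfrac12+\tfrac14\psi,\qquad \mu_0=\psi,\qquad \mu_1=\psi-\tfrac14 .$$

*If $p\ge n$ and $m/L\to\infty$, then $E\int(\widehat\Delta_m-\tfrac14)^2\to0$, although $\Delta\equiv-\tfrac14$.*

The proof is in Appendix D.

## 4. Discussion

In sparse polynomial models, the likelihood rule of CIT can replace the assumption of shrinking nodes. Its variance parameter lets it find interactions that leave all marginal means unchanged. Its joint treatment of confounding and interaction also has a cost. Each additional predictor of treatment lowers the exponent in Theorem 3, even if that predictor has no effect on the outcome.

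The results have several limitations. The upper bound uses independent uniform covariates and a constant error variance. It concerns the unpruned tree, its best node size depends on $s$, and its constant comes from a compactness argument. The lower bound requires $p\ge n$, since with few covariates a split driven by noise may land on a modifier. It concerns single trees. Whether the random selection of candidate variables in ensemble CIT improves the exponent remains open.

## Appendix A. Sampling Lemmas.

Write $|\tau|$ for the volume of a box and $w_j$ for its side lengths. A box is *active* if it restricts only coordinates in $S$. Define

$$v(\tau)=\max_{t=0,1}\Big(\sup_\tau\mu_t-\inf_\tau\mu_t\Big)^2\le4B^2 .$$

This quantity cannot increase from a node to its child.

The sufficient statistic of the node model is $\mathbf Z=(T,\,TY,\,(1-T)Y,\,Y^2)$. Its conditional mean given $\mathbf X=\mathbf x$ is

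$$\mathbf z(\mathbf x)=\big(e,\ e\mu_1,\ (1-e)\mu_0,\ 1+e\mu_1^2+(1-e)\mu_0^2\big).$$

This function and its first two derivatives are bounded by $C$. Let $\mathbf z_\tau$ be its average over $\tau$, and let $\bar{\mathbf Z}_\tau$ be the sample average of $\mathbf Z$ there.

Suppose a split in coordinate $j$ gives the left child a fraction $\alpha$ of the volume. Put

$$\mathbf U_j(\alpha)=\frac1{|\tau|}\int_{\tau_L}(\mathbf z-\mathbf z_\tau),\qquad g(j,\alpha)=\frac{\|\mathbf U_j(\alpha)\|^2}{\alpha(1-\alpha)}=\alpha(1-\alpha)\|\mathbf z_{\tau_L}-\mathbf z_{\tau_R}\|^2 .$$

We call $g$ the *gain* of the split and set $G(\tau)=\sup_{j,\alpha}g(j,\alpha)\le C$. On an active box, $g(j,\alpha)=0$ for $j\notin S$.

**Lemma 6** *There are positive constants $A_0$ and $c_0\le C_0$, and an event $\mathcal E$ of probability at least $1-C/n$, on which the following holds for every grid split of every active grid box $\tau$. Each $\tau'\in\{\tau,\tau_L,\tau_R\}$ satisfies*

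$$n|\tau'|/2-C_0L\le n_{\tau'}\le2n|\tau'|+C_0L. \tag{2}$$

*If both children contain at least $A_0L$ observations, then also $n_{\tau'}/4\le n|\tau'|\le4n_{\tau'}$ and*

$$c_0\,n|\tau|g-C_0L\le LRT\le C_0\,n|\tau|g+C_0L. \tag{3}$$

**Proof** At most $p(n^4+1)^{2s+2}\le\exp(CL)$ boxes are involved. Given which observations fall in one of them, their vectors $\mathbf Z_i$ are independent, have mean $\mathbf z_{\tau'}$, and have uniformly sub-exponential coordinates. Bernstein's inequality and a union bound give (2), together with

$$\|\bar{\mathbf Z}_{\tau'}-\mathbf z_{\tau'}\|\le C\sqrt{L/n_{\tau'}}\quad\text{whenever } n_{\tau'}\ge L. \tag{4}$$

The comparison between $n_{\tau'}$ and $n|\tau'|$ follows from (2) when $A_0$ is large.

Define

$$\nu(\mathbf z)=z_4-\frac{z_2^2}{z_1}-\frac{z_3^2}{1-z_1},\qquad \Phi(\mathbf z)=z_1\log z_1+(1-z_1)\log(1-z_1)-\tfrac12\log\nu(\mathbf z).$$

Then $\hat l_\tau=n_\tau\Phi(\bar{\mathbf Z}_\tau)$. Since $\nu$ is concave, the compact set

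$$\mathcal K=\{\eta/2\le z_1\le1-\eta/2,\ \nu\ge1/2,\ z_4\le B^2+2\}$$

is convex. The second derivative of $\Phi$ in direction $\boldsymbol\xi$ is

$$\frac{\xi_1^2}{z_1(1-z_1)}+\frac{(\xi_2-\xi_1z_2/z_1)^2}{\nu z_1}+\frac{\{\xi_3+\xi_1z_3/(1-z_1)\}^2}{\nu(1-z_1)}+\frac{(\nabla\nu\cdot\boldsymbol\xi)^2}{2\nu^2}.$$

It vanishes only for $\boldsymbol\xi=\mathbf 0$, so on $\mathcal K$ it lies between $c\|\boldsymbol\xi\|^2$ and $C\|\boldsymbol\xi\|^2$.

Every $\mathbf z_{\tau'}$ belongs to $\{\eta\le z_1\le1-\eta,\ \nu\ge1,\ z_4\le B^2+1\}$, a compact subset of the interior of $\mathcal K$. For large $A_0$, (4) therefore places the three sample averages in $\mathcal K$. By Taylor's theorem, $LRT$ is within constant factors of

$$\frac{n_{\tau_L}n_{\tau_R}}{n_\tau}\,\|\bar{\mathbf Z}_{\tau_L}-\bar{\mathbf Z}_{\tau_R}\|^2 .$$

The first factor is within constant factors of $n|\tau|\alpha(1-\alpha)$, and its product with $L/n_{\tau_L}+L/n_{\tau_R}$ equals $L$. Thus (4) gives (3). ∎

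The next lemma is a standard least squares argument (see Györfi et al., 2002).

**Lemma 7** *For each $K\ge1$, with probability at least $1-C/n$, the estimator based on any grid tree with at most $K$ terminal nodes satisfies*

$$\int(\widehat\Delta-\Delta)^2\le C\Big\{\sum_{\tau\ \mathrm{terminal}}|\tau|\,v(\tau)+K\delta\Big\}.$$

**Proof** Consider the functions $F$ that are constant on the terminal nodes of such a tree and take values in $\{kB/n:k\in\mathbb Z,\ |k|\le n\}$. There are at most $\exp(CKL)$ of them. For an arm $t$, put

$$\xi_t(F)=1_{\{T=t\}}\big[\{Y-F(\mathbf X)\}^2-\{Y-\mu_t(\mathbf X)\}^2\big].$$

Its mean $D_t(F)$ lies between $\eta\int(F-\mu_t)^2$ and $\int(F-\mu_t)^2$. The errors are conditionally centered and sub-Gaussian, so $E|\xi_t(F)|^k\le k!\,C^kD_t(F)$ for $k\ge2$. Bernstein's inequality and a union bound show that, with the stated probability, the sample means satisfy

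$$|\bar\xi_t(F)-D_t(F)|\le D_t(F)/2+CK\delta\quad\text{for all }F\text{ and }t. \tag{5}$$

On a given tree, a minimizer $\widehat F$ of $\bar\xi_t$ is obtained by rounding the clipped arm means, which moves them by at most $B/n$. By (5), $D_t(\widehat F)\le3D_t(F)+CK\delta$ for every $F$ on that tree. Take for $F$ the rounded value of $\mu_t$ at one point of each terminal node, and sum over the two arms. ∎

To obtain the Remark in Section 3.2, minimize $\bar\xi_0(F_0)+\bar\xi_1(F_1)$ over pairs defined on a common tree with at most $K$ terminal nodes. By (5) and comparison with a regular partition of the coordinates in $S$, the risk is at most $C(K^{-2/s}+K\delta)$. Optimizing $K$ gives $C\delta^{2/(s+2)}$. In (1) with $\kappa=0$, only two coordinates need to be partitioned.

## Appendix B. Proof of Theorem 2.

We first bound the gain available at a node, and then control the shapes that greedy splitting can produce.

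Consider an active box $\tau$ with $v=v(\tau)>0$. Put $\bar\mu_t=E(Y\mid T=t,\mathbf X\in\tau)$ and $f_t=(\mu_t-\bar\mu_t)/\sqrt v$. In the next two proofs, we map the coordinates of $\tau$ in $S$ affinely onto $[0,1]^s$. The polynomials $h,f_0,f_1$ still have degree at most $r$ in each variable, and

$$|h|\le B,\qquad |f_t|\le1,\qquad \max_t\,(\sup f_t-\inf f_t)=1. \tag{6}$$

All norms on this space of polynomials are equivalent. In particular, derivatives are bounded by a constant times the supremum norm.

**Lemma 8** *Every active box satisfies $G(\tau)\ge c\,v(\tau)^2$.*

**Proof** Assume $v>0$. Put $\psi_1=e$ and $\psi_2=ef_1^2+(1-e)f_0^2$, with averages $\bar\psi_1$ and $\bar\psi_2$. The quantity

$$\Psi=\max_{k=1,2}\ \max_{j\in S}\ \sup_{\alpha}\Big|\int_{x_j\le\alpha}(\psi_k-\bar\psi_k)\Big|$$

is continuous on the compact set of triples satisfying (6). We claim that it never vanishes.

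Suppose that $\Psi=0$. Fix $j$, and write $u$ for $x_j$ and $\mathbf y$ for the other coordinates. The functions

$$M_k(u)=\int_{[0,1]^{s-1}}\psi_k(u,\mathbf y)\,d\mathbf y$$

are constant on $[0,1]$. They are real analytic on $\mathbb R$, so they are constant on $\mathbb R$. Let $\bar e\in(0,1)$ be the value of $M_1$. For every real $u$, the set $\{\mathbf y:e(u,\mathbf y)\ge\bar e/2\}$ has measure at least $\bar e/2$.

Suppose $f_1$ has degree $d\ge1$ in $u$, with nonzero leading polynomial $q(\mathbf y)$. Choose $\gamma>0$ so that $\{|q|<2\gamma\}$ has measure at most $\bar e/4$. Since $f_1(u,\mathbf y)/u^d\to q(\mathbf y)$ uniformly in $\mathbf y$, all large $u$ satisfy

$$M_2(u)\ge(\bar e/4)(\bar e/2)\gamma^2u^{2d}.$$

This is impossible, so $f_1$ does not depend on $x_j$. The same argument with $1-e$ applies to $f_0$. As $j$ was arbitrary, both polynomials are constant, contradicting (6).

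By compactness, $\Psi\ge c$. Now $\psi_1=z_1$, and

$$v\psi_2=z_4-1-2\bar\mu_1z_2-2\bar\mu_0z_3+\bar\mu_1^2z_1+\bar\mu_0^2(1-z_1)$$

is affine in $\mathbf z$ with bounded coefficients. Hence some split has $\|\mathbf U_j(\alpha)\|\ge c\min(1,v)\ge cv$, and its gain is at least $cv^2$. ∎

A gain much smaller than $v$ requires an interaction between two long sides. The integration by parts in the next proof follows the treatment of additive functions by Klusowski and Tian (2024).

**Lemma 9** *There is a constant $c_*>0$ with the following property. If an active box has $G(\tau)<c_*v(\tau)$, then for some arm $t$ and distinct $j,k\in S$,*

$$w_jw_k\sup_\tau|\partial_j\partial_k\mu_t|\ge c\sqrt{v(\tau)}. \tag{7}$$

*In particular, $w_j,w_k\ge c\sqrt{v(\tau)}$.*

We call such a box *masked*.

**Proof** Choose $t$ so that $f=f_t$ has range of length one. Put $\psi=ef$ if $t=1$, and $\psi=(1-e)f$ otherwise. Then $\int\psi=0$ and $\int\psi f\ge\eta\int f^2\ge c$.

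Let $f^{(j)}$ be the restriction of $f-f(\mathbf 0)$ to the $j$th coordinate axis, and put $\iota=\max_{j\ne k}\sup|\partial_j\partial_kf|$. Changing one coordinate at a time gives

$$\Big|f(\mathbf x)-f(\mathbf 0)-\sum_jf^{(j)}(x_j)\Big|\le s^2\iota .$$

If $\iota$ is below a sufficiently small constant $\iota_0$, it follows that

$$c\le\sum_j\int\psi f^{(j)}=-\sum_j\int_0^1(f^{(j)})'(\alpha)\Big(\int_{x_j\le\alpha}\psi\Big)d\alpha .$$

The derivatives are bounded, so some inner integral has absolute value at least $c$. Moreover, $\sqrt v\,\psi$ equals $z_2-\bar\mu_1z_1$ or $z_3-\bar\mu_0(1-z_1)$. Thus $\|\mathbf U_j(\alpha)\|\ge c\sqrt v$ for some split, and $G\ge c_*v$ for a suitable $c_*$.

A masked box must therefore have $\iota\ge\iota_0$, which is (7) in the original coordinates. The last assertion follows because $|\partial_j\partial_k\mu_t|\le C$ and all sides are at most one. ∎

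Fix $\theta=c_0/(4C_0)$, with the constants of Lemma 6. A split of an active box is *good* if its gain satisfies $g\ge\theta G(\tau)>0$. A good split uses a coordinate in $S$, so its children are active. Xu, Cai, and Tan (2026) bound the lengths produced by such splits under Hölder continuity. We need a sharper bound that uses second derivatives.

**Lemma 10** *After a good split in coordinate $j$, the $j$th side of either child has length $\ell$ satisfying*

$$\ell\ge c\min\{w_j,\,G(\tau)^{1/4}\}\qquad\text{and}\qquad\ell\ge c\,G(\tau)^{1/2}.$$

**Proof** Write $w=w_j$, $G=G(\tau)$ and $\mathbf U=\mathbf U_j$. By reflection, assume $\alpha\le1/2$, so that the shorter side is $\ell=\alpha w$. Since $\mathbf z$ is Lipschitz, $\theta G\le g\le Cw^2$. Together with $G\le C$, this shows that the first assertion implies the second.

Let $\Lambda=72/\theta$ and $\beta=\Lambda\alpha$. If $2\beta>1$, then $\ell\ge cw$. Otherwise, interpolate $\mathbf U$ by a quadratic at $0,\beta,2\beta$. At the point $\alpha$, the Lagrange weights of $\beta$ and $2\beta$ are at most $2/\Lambda$ and $1/(2\Lambda)$ in absolute value. We also have $\mathbf U(0)=\mathbf 0$, $\|\mathbf U(u)\|\le\sqrt{Gu}$ and $\|\mathbf U'''\|\le Cw^2$. Therefore

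$$\sqrt{\theta G\alpha/2}\le\|\mathbf U(\alpha)\|\le3\sqrt{G\alpha/\Lambda}+Cw^2\alpha^3 .$$

The first term on the right is half of the left side. Hence $\sqrt G\le Cw^2\alpha^{5/2}\le C\ell^2$. ∎

**Lemma 11** *Let $\tau$ be reached from the root by good splits, and let $v>0$ be at most the value of $v(\cdot)$ at its parent. Then every side of $\tau$ is at least $cv$, and two sides with coordinates in $S$ are at least $c\sqrt v$. Consequently, $|\tau|\ge cv^{s-1}$. The same conclusions hold for the root and any $0<v\le4B^2$.*

**Proof** The claim for the root is immediate. Otherwise, every proper ancestor has $G\ge cv^2$ by Lemma 8. Each side of $\tau$ either equals one or was set by the last split in its coordinate. By Lemma 10, it is at least $cv$.

A split of an unmasked ancestor creates sides of length at least $c\sqrt{c_*v}$. This proves the second assertion if no proper ancestor is masked. Otherwise, take the last masked one. By Lemma 9, two of its sides are at least $c\sqrt v$. After its own split, both are still at least $c\min(\sqrt v,G^{1/4})\ge c\sqrt v$. Any later split in either coordinate occurs at an unmasked node and again leaves a side of at least $c\sqrt v$.

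Each bound uses only the last relevant split, so the constants do not depend on the depth. ∎

We now prove the theorem. Since the loss is at most $16B^2$, we may assume that $n$ is large and $m\ge A_0L$. Work on $\mathcal E$, and put

$$v_*=A_1\max\{\delta^{1/s},\,(m/n)^{1/(s-1)}\},\qquad A_2=8C_0/c_0,$$

where $A_1\ge1$ is a large constant. Call a node of $\mathcal T_m$ *live* if all its proper ancestors are live and

$$v(\tau)\ge v_*,\qquad |\tau|\,G(\tau)\ge A_2\delta .$$

*Step 1: CIT makes a good split at every live node.* We use induction on depth, so the live node $\tau$ is active and was reached by good splits. Since $v_*\ge n^{-1/3}$, its sides are at least $cn^{-1/3}$ and $G(\tau)\ge cn^{-2/3}$. The gain is Lipschitz in $\alpha$ with constant $C$, and the grid spacing in $\alpha$ is at most $Cn^{-11/3}$. Hence some grid split has gain at least $G(\tau)/2$.

This split is good. By Lemma 11, each of its children has volume at least $cv_*^{s-1}\ge cA_1^{s-1}m/n$. For large $A_1$, (2) shows that it is admissible. CIT therefore splits $\tau$, and by (3) the gain $\hat g$ of the chosen split satisfies

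$$C_0\,n|\tau|\hat g\ge\tfrac12c_0\,n|\tau|G(\tau)-2C_0L\ge\tfrac14c_0\,n|\tau|G(\tau).$$

Thus the chosen split is good.

Let $\mathcal F$ consist of the first non-live node on each path from the root. These nodes partition the cube, and the terminal nodes refine this partition. Lemma 11 applies to each $\tau\in\mathcal F$ with $v=v(\tau)$, provided this is positive. We shall show that

$$\sum_{\tau\in\mathcal F}|\tau|\,v(\tau)\le Cv_*. \tag{8}$$

Nodes with $v(\tau)<v_*$ contribute at most $v_*$. All the remaining nodes satisfy $|\tau|G(\tau)<A_2\delta$.

*Step 2: the remaining unmasked nodes.* Here $|\tau|\ge cv^{s-1}$ and $G\ge c_*v$. Thus $v^s\le C\delta$, and these nodes contribute at most $C\delta^{1/s}$.

*Step 3: the remaining masked nodes.* Assign to each a triple $(t,j,k)$ satisfying (7), ordered so that $w_k\le w_j$. Group the nodes by this triple and by the number $u\in\{1,\frac12,\frac14,\ldots\}$ for which $u/2<w_k\le u$. Within a group, $|\tau|\ge cu^2v^{s-2}$ and $G\ge cv^2$. Therefore

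$$v(\tau)\le C(\delta/u^2)^{1/s}. \tag{9}$$

We claim that the group has total volume at most $Cu$. Put $q=\partial_j\mu_t$. Norm equivalence on the rescaled box gives $\sup_\tau|q|\le C\sqrt v/w_j$. By (7), $\sup_\tau|\partial_kq|>0$ and

$$\sup_\tau|q|\le Cu\sup_\tau|\partial_kq| .$$

On the rescaled box, the Lipschitz constant of $\partial_kq$ is at most $C$ times its supremum norm. Thus $|\partial_kq|$ is at least half its supremum on a fraction $c$ of $\tau$. That part of $\tau$ lies in

$$D_u=\{\mathbf x:\ \partial_kq(\mathbf x)\ne0,\ |q(\mathbf x)|\le Cu\,|\partial_kq(\mathbf x)|\}.$$

On a line parallel to the $k$th axis that meets $D_u$, the polynomial $q$ is nonconstant and has at most $r$ complex roots $\zeta_l$, counted with multiplicity. The identity $q'/q=\sum_l(x_k-\zeta_l)^{-1}$ shows that every point of $D_u$ on the line is within $Cru$ of a root. By Fubini's theorem, $|D_u|\le Cu$. The nodes are disjoint, so the claim follows.

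By (9), the masked nodes contribute at most

$$C\delta^{1/s}\sum_{l\ge0}2^{-l(1-2/s)}\le C\delta^{1/s},$$

where we used $s\ge3$. This proves (8).

Refinement cannot increase the sum in (8). Apply Lemma 7 with $K=\lfloor n/m\rfloor$, so that $K\delta\le L/m$. The exceptional events add at most $C/n$ to the risk. ∎

## Appendix C. Proof of Theorem 3.

Call a box *plain* if it restricts only the first $s-2$ coordinates, and put

$$V_*=A\,\delta^{1-2/s}.$$

We choose the constant $A\ge1$ large, then $b$ small, and finally $\delta_0$ small. In particular, $n$ is large and $a\le1/2$, so (1) belongs to $\mathcal M$. The constant $A_0$ is that of Lemma 6.

*Step 1: large nodes are split only on predictors of treatment.* On a plain box,

$$g(j,\alpha)\ge c\,\alpha(1-\alpha)w_j^2\quad(j\le s-2),\qquad g(j,\alpha)\le a^4\quad(j>s-2). \tag{10}$$

The first bound holds because $\partial_je\ge c$. For $j\in\{s-1,s\}$, averaging over the other modifier removes every term of $\mathbf z$ that is linear in $a$. The children then differ only through $ea^2\varphi(x_{s-1})^2\varphi(x_s)^2$, a term of $z_4$ with values in $[0,a^2]$. For $j>s$, the gain is zero.

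Let $\mathcal E'$ be the event that, in each of the first $s-2$ coordinates, any two observations are separated by a grid point. It has probability at least $1-C/n$. On $\mathcal E\cap\mathcal E'$, consider a plain node with $|\tau|\ge V_*$ that has an admissible split. The longest of its first $s-2$ sides satisfies

$$w\ge|\tau|^{1/(s-2)}\ge\delta^{1/s}.$$

Hence $n|\tau|w^2\ge AL$ and $a^4\le b^2w^2$.

Since $n_\tau\ge2m$, a split at the sample median of this coordinate is admissible. By Lemma 6, each child has at least $1/48$ of the volume. By (3) and (10), this split has

$$LRT\ge c_1n|\tau|w^2-C_0L$$

for a constant $c_1>0$. Every admissible split in a coordinate $j>s-2$ has

$$LRT\le C_0b^2n|\tau|w^2+C_0L .$$

If $A>4C_0/c_1$ and $C_0b^2\le c_1/2$, the chosen split must use one of the first $s-2$ coordinates.

Let $\mathcal T'$ be the tree grown from those coordinates alone. Let $\mathcal Q$ consist of its nodes that have volume below $V_*$ and no proper ancestor with this property. On $\mathcal E\cap\mathcal E'$, the trees $\mathcal T_m$ and $\mathcal T'$ agree down to $\mathcal Q$. A modifier can then be used only within a member of $\mathcal Q$.

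*Step 2: small nodes carry little information about either modifier.* Let $\mathcal G$ be the $\sigma$-field generated by all outcomes and treatments, the first $s-2$ covariates, and their tie-breaking labels. Both $\mathcal Q$ and the residuals $R_i=Y_i-\kappa h(\mathbf X_i)$ are $\mathcal G$-measurable.

With probability at least $1-C/n$, every plain grid box with $|\tau|<V_*$ satisfies

$$W_\tau:=\sum_{i\in\tau}(1+R_i^2)^2\le C_2\,nV_*, \tag{11}$$

where $C_2$ does not depend on $A$ or $b$. To see this, let $\epsilon_i$ be the error in the observed outcome, so that $(1+R_i^2)^2\le C(1+\epsilon_i^4)$. With probability at least $1-2/n$, all $\epsilon_i^2$ are at most $4\log n$. Apply Bernstein's inequality to the truncated summands and take a union bound over at most $(n^4+1)^{2s}$ boxes. This gives $W_\tau\le CnV_*+C\log^3n$, and (11) follows because $nV_*\ge n^{2/s}$.

Condition on $\mathcal G$, assume (11), and fix $\tau\in\mathcal Q$ and $j\in\{s-1,s\}$. The values $X_{ij}$ for $i\in\tau$ are independent, with densities $\rho_i$. The $p-s$ irrelevant covariates remain uniform and independent of these values. If $T_i=0$, then $\rho_i=1$. If $T_i=1$, Bayes' rule and the symmetry of $\varphi$ give

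$$\rho_i(u)\ \propto\ \int_0^1\exp\{-a^2\varphi(u)^2\varphi(y)^2/2\}\cosh\{a\varphi(u)\varphi(y)R_i\}\,dy .$$

The integral lies between $\exp(-a^2/2)$ and $\exp(a^2R_i^2/2)$. Therefore $|\log\rho_i|\le t_i$, where $t_i=a^2(1+R_i^2)/2$.

If $t_i\le1$, then $\int\rho_i^2=1+\int(\rho_i-1)^2\le1+4t_i^2$. If $t_i>1$, then $\int\rho_i^2\le\exp(t_i)$. In both cases $\int\rho_i^2\le\exp(4t_i^2)$, so

$$\prod_{i\in\tau}\int\rho_i^2\le\exp(a^4W_\tau)\le\exp(C_2Ab^2L)\le p^{1/5}. \tag{12}$$

The last step holds when $C_2Ab^2\le1/10$, because $L\le2\log p$.

*Step 3: a modifier is rarely selected within a small node.* We use symmetry with the irrelevant covariates, an idea applied to binary covariates by Tan, Klusowski, and Balasubramanian (2024).

Delete the modifier other than $j$, and grow CIT from the node $\tau$. Let $H_{\tau j}$ be the event that this subtree ever splits on $j$. Let $Q$ be the conditional law obtained by replacing every $\rho_i$ with the uniform density.

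Under $Q$, covariate $j$ and the $p-s$ irrelevant covariates, together with their labels, are exchangeable. The subtree has at most $n_\tau/m$ splits. By (11),

$$n_\tau/m\le C\delta^{-2/s}\le Cn^{2/3}\le Cp^{2/3}.$$

Hence $Q(H_{\tau j})\le Cp^{2/3}/(p-s+1)\le Cp^{-1/3}$. The Cauchy–Schwarz inequality and (12) give

$$P(H_{\tau j}\mid\mathcal G)\le\{p^{1/5}\,Q(H_{\tau j})\}^{1/2}\le Cp^{-1/15}.$$

If the subtree grown from $\tau$ with all covariates uses a modifier, take such a split of least depth. Deleting the other modifier changes neither this split nor the path to it. Thus $H_{\tau,s-1}$ or $H_{\tau s}$ occurs.

The members of $\mathcal Q$ are disjoint. Multiply the conditional probabilities by $|\tau|$, sum over $\mathcal Q$, and add the probabilities of the exceptional events. The expected volume in part (i) is at most $Cp^{-1/15}+C/n\le Cn^{-1/15}$.

Finally, on a box that restricts neither modifier, $\Delta$ has mean zero and variance $a^2/9$. Any constant has integrated squared error at least $|\tau|a^2/9$ there. Part (i) therefore implies

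$$R(\widehat\Delta)\ge\frac{a^2}{9}\,(1-Cn^{-1/15})\ge c\,\delta^{1/s}$$

when $\delta_0$ is small. ∎

## Appendix D. Proof of Proposition 5.

The fractional part of $X_1+X_2$ is independent of $X_1$, and also of $X_2$. If either covariate is deleted, the remaining $p-1$ covariates are jointly independent of $(Y,T)$ and exchangeable. The deletion argument in Appendix C shows that $\mathcal T_m$ uses $x_1$ or $x_2$ with probability at most $2n/\{m(p-1)\}$.

Since $E\psi=0$ and $E\psi^2=1/2$, we have $E(Y\mid T=1)=0$ and $E(Y\mid T=0)=-1/4$. Given only $(X_3,\ldots,X_p)$, the propensity is $1/2$ and the arm means equal these constants. The errors about them are conditionally centered and uniformly sub-Gaussian. The proof of Lemma 7 therefore applies to trees in these coordinates, with no approximation error. Consequently,

$$E\int(\widehat\Delta_m-\tfrac14)^2\le C\Big(\frac Lm+\frac{n}{mp}\Big)\longrightarrow0.\qquad∎$$
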